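\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\mer}{\hfill$\circ$}

\title{Robust Global Boundedness of Lossless Microgrids\\ with Secondary Loops: Tuning Reaches the\\ Power Flow Limit Exactly on Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lossless microgrids with constant voltage magnitudes in which every bus has a first-order droop controller and a leaky integral secondary loop, with no communication. We ask whether the gains can be tuned, for loads arbitrarily close to the static power flow limit, so that the line phases stay bounded from every initial state, also under small disturbances. We show that this is possible if and only if the network is radial. (i) On a radial network, for any power sharing ratios and any loading bound below one, a single tuning gives a prescribed global ultimate bound about the equilibria. Without disturbances, every trajectory synchronises and almost every trajectory converges to the operating point. The tuning combines an equal-area rule for the droop coefficients with a small leak and slow secondary loops. (ii) If the sharing ratios are suitably graded along the tree, global boundedness holds without time-scale separation and for arbitrarily fast load variations within the loading bound. (iii) Every network with a cycle, whatever its admittances, has an open set of strictly feasible balanced loads at which every tuning admits endless pole slipping, from some initial state and under arbitrarily small disturbances.
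\end{abstract}

\section{Introduction}
An islanded microgrid has no stiff source to hold its inverters in step. After a fault or a reconnection its state may lie far from any operating point, and the local controllers must then restore synchronism unaided. If they fail, the phase difference across some line grows without bound, which is known as pole slipping.

The usual primary controller is frequency droop \cite{CDA93}. It shares the load in prescribed ratios but leaves a frequency offset. A local integrator removes the offset and makes every trajectory approach the set of equilibria, at the cost of losing power sharing \cite{ZMD15}, \cite[Theorem~2]{WJZ19}. A \emph{leaky} integrator \cite{AiG13,WJZ19} keeps power sharing and makes the offset as small as desired, still without communication. The global convergence argument, however, does not survive the leak.

For the leaky loop, Heidari, Seron and Braslavsky \cite{HSB14} gave a condition on the power injections under which the trajectories from a region of initial states are ultimately bounded. They assumed identical gains and needed no time-scale separation, and they left design procedures and more general gains for future work; see also \cite{HSB17}. Weitenberg et al.\ \cite{WJZ19} proved local exponential stability and input-to-state stability with restrictions, for heterogeneous gains and with inertia. Without secondary loops, it is known that a radial network has a locally stable operating point with line phases below $\pi/2$ exactly when each line flow is below the line capacity \cite{SDB13}. Sufficient conditions for almost global synchronisation have been derived with Leonov functions, for radial microgrids in \cite{SEO19} and for acyclic and meshed Kuramoto networks in \cite{MMES25}. To our knowledge it has remained open whether tuning the local loops can close the gap between such global conditions and the static limit.

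In this paper we answer that question, for every network, in the model of \cite{HSB14} with bus-dependent gains. Our first contribution is a design procedure for radial networks (Theorem~\ref{thm:radial}). The droop coefficients decrease away from a root bus, by a ratio that depends only on the largest admissible line loading. The ratio does not depend on the size of the network, its admittances or the load. Slow secondary loops with a small leak then impose any desired power sharing, and all trajectories obey a prescribed ultimate bound. We also show that the secondary loops may have any speed, and the load may vary arbitrarily within the loading bound, if the sharing ratios are graded too (Theorem~\ref{thm:fast}). Our second contribution is a converse. Global boundedness under small disturbances forces the power flow equations of an $n$-bus network to have at least $2^{n-1}$ solutions, when these are nondegenerate. Every network with a cycle has strictly feasible loads with at most $2^{n-2}$ solutions. Together these results characterise the radial networks (Theorem~\ref{thm:main}).

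Two classical ideas underlie the proofs. Replacing the energy by a periodic function is the Bakaev--Guzh procedure of phase-locked loop theory \cite{LPS96}. We add a cross term that makes it work for an arbitrarily small leak. Morse theory was applied to power flow equations by Baillieul and Byrnes \cite{BaB82}, and Farber \cite{Far02} showed that a closed one-form with too few zeros forces cycles in its gradient flows. What we add is the construction of feasible loads with too few solutions on every meshed network.

\emph{Notation and Definitions:} The network is a connected simple graph with buses $\I=\{1,\dots,n\}$, $n\ge2$, and a set $\J$ of $m$ lines. It is \emph{radial} if it is a tree and \emph{meshed} otherwise. Its incidence matrix $B$ has columns $B_l$, equal to $1$ at the source and $-1$ at the sink of line $l$. The capacity $a_l>0$ of a line is its admittance magnitude times the two voltage magnitudes, and $Y=\diag\{a_l\}$. We write $\1$ for a vector of ones and $\|\cdot\|$ for the Euclidean and spectral norms. The torus $\T^{n-1}=\R^n/(2\pi\Z^n+\R\1)$ consists of the phase vectors modulo full turns and common rotation.

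\section{Decentralised Droop Control Model}
The phase $\theta_i$ and the secondary control input $p_i$ of bus $i$ obey
\begin{align}
d_i\dot\theta_i&=P_i^*-P_{e,i}(\theta)-p_i+\mu_i(t),\label{eq:1}\\
k_i\dot p_i&=\dot\theta_i-\epsilon_ip_i+\nu_i(t),\label{eq:2}
\end{align}
where $P_e(\theta)=BY\sin\delta$ and $\delta=B^T\theta$. The \emph{line phases} $\delta\in\R^m$ are not reduced modulo $2\pi$. The gains $d_i,k_i,\epsilon_i$ are positive and form diagonal matrices $D,K,E$. We call the vector $P^*$ of setpoints minus local demands the \emph{load}. It is constant except in Section~\ref{sec:fast}. The measurable disturbances $\mu$ and $\nu$ represent load fluctuations and frequency measurement errors. With identical gains and no disturbances this is the model of \cite{HSB14}.

Define the \emph{sharing weights} $w_i\doteq d_i+1/\epsilon_i$, the matrix $W=\diag\{w_i\}$, and
\begin{equation}\label{eq:sync}
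\omega_{sync}\doteq\frac{\1^TP^*}{\1^Tw},\qquad \bar P\doteq P^*-\omega_{sync}w.
\end{equation}
Subtracting $\omega_{sync}t$ from $\theta_i$ and $\omega_{sync}/\epsilon_i$ from $p_i$ replaces $P^*$ by $\bar P$ in \eqref{eq:1}--\eqref{eq:2}. For constant loads we always use this rotating frame. The system descends to the state space $X=\T^{n-1}\times\R^n$.

Synchronous states correspond to solutions of the power flow equations
\begin{equation}\label{eq:pf}
P_e(\theta)=\bar P,\qquad\theta\in\T^{n-1}.
\end{equation}
A solution is \emph{nondegenerate} if $L(\theta)\doteq B\,\diag\{a_l\cos\delta_l\}B^T$ has rank $n-1$. It is an \emph{operating point} if $\cos\delta_l>0$ for all $l$, and a load is \emph{strictly feasible} if it has an operating point. The vector $\bar P$ depends on the gains only through the ratios of the $w_i$. For a \emph{balanced} load, that is, $\1^TP^*=0$, it equals $P^*$ for all gains.

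On a radial network $\bar P=B\xi$ for a unique vector $\xi$ of line flows. Then \eqref{eq:pf} reads $f(\delta)=0$, where
\[
f_l(\delta_l)\doteq a_l\sin\delta_l-\xi_l,
\]
and strict feasibility means that the \emph{loading} $\Gamma\doteq\max_l|\xi_l|/a_l$ is below one.

\begin{definition}
For given gains and load, the microgrid is \emph{robustly bounded} if there is $\eta>0$ such that $\delta$ is bounded on $[0,\infty)$ for every initial state and all disturbances with $\sup_t\|(\mu(t),\nu(t))\|\le\eta$. It is \emph{globally synchronising} if, without disturbances, every trajectory converges to an equilibrium in $X$, and the limit is an operating point for almost every initial state.\mer
\end{definition}

We first record the structure that the model has for all gains.

\begin{lemma}\label{lem:basic}
Without disturbances the following hold.
\begin{enumerate}[(a)]
\item With $q=\theta-Kp$, the system is the gradient flow $D\dot\theta=-\nabla_\theta U$, $E^{-1}\dot q=-\nabla_qU$ of
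\[
U=-\sum_la_l\cos\delta_l-\bar P^T\theta+\sum_i\frac{(\theta_i-q_i)^2}{2k_i}.
\]
This function depends only on $(\delta,p)$, and $\dot U=-\dot\theta^TD\dot\theta-p^TEp$.
\item The equilibria in $X$ are the points $(\theta,0)$ with $\theta$ solving \eqref{eq:pf}. A nondegenerate solution gives a hyperbolic equilibrium, whose unstable dimension is the number of negative eigenvalues of $L(\theta)$.
\item For large $C$, every trajectory enters $X_0=\T^{n-1}\times\{p:p^TKDp\le C\}$, and the vector field points strictly inwards on the boundary of $X_0$.
\item If all solutions of \eqref{eq:pf} are nondegenerate, every trajectory with bounded $\delta$ converges to an equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\dot q=Ep$ and $\1^T\bar P=0$. At an equilibrium in $X$ we have $\dot U=0$, hence $\dot\theta=0$ and $p=0$, which gives \eqref{eq:pf}. The Jacobian in $(\theta,q)$ is $-\diag\{D^{-1},E\}\nabla^2U$, and $\nabla^2U$ is congruent to $\diag\{L(\theta),K^{-1}\}$. The Jacobian is therefore similar to a symmetric matrix with the opposite inertia. Passing to $X$ removes the zero eigenvalue of the common rotation, and (b) follows. Part (c) follows from
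\[
k_id_i\dot p_i=\bar P_i-P_{e,i}-(1+d_i\epsilon_i)p_i
\]
and the boundedness of $P_e$. Part (d) is LaSalle's principle in the variables $(\delta,p)$, since the equilibria are isolated.
\end{proof}

\begin{corollary}\label{cor:sync}
Suppose the network is radial, $\Gamma<1$, and $\delta$ is bounded on every undisturbed trajectory. Then the microgrid is globally synchronising.
\end{corollary}
\begin{proof}
Each $f_l$ has two simple zeros per period, with opposite signs of $\cos\delta_l$. Since $B$ has full column rank, \eqref{eq:pf} has $2^{n-1}$ solutions, all nondegenerate, and $L(\theta)$ has a negative eigenvalue at all of them except the operating point. Every trajectory converges by Lemma~\ref{lem:basic}(d). The stable manifolds of the unstable equilibria have measure zero.
\end{proof}

The term $\bar P^T\theta$ makes $U$ unbounded below whenever $\bar P\ne0$. Thus $U$ cannot exclude pole slipping, and boundedness of $\delta$ is the issue to be settled.

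\section{Stability Analysis}
We treat radial networks in the first three subsections and meshed networks in the fourth.

\subsection{An Equal-Area Rule for the Primary Loops}
Fix a loading bound $\rho\in(0,1)$ and let $\vartheta=\arccos\rho$. The positive and negative lobes of $\sin x-\rho$ have areas $A_+=2(\sin\vartheta-\vartheta\cos\vartheta)$ and $A_-=A_++2\pi\rho$. Their ratio is
\begin{equation}\label{eq:R}
R=R(\rho)\doteq\frac{\tan\vartheta-\vartheta}{\tan\vartheta-\vartheta+\pi}\in(0,1).
\end{equation}
Put $\lambda_+=\pi/(\vartheta+R(\pi-\vartheta))$ and $\lambda_-=R\lambda_+$, so that $\lambda_-<1<\lambda_+$. The next lemma reweights the two lobes so that their areas become equal.

\begin{lemma}\label{lem:weight}
If $|\xi_l|\le\rho a_l$, there is a $2\pi$-periodic piecewise constant function $\lambda_l:\R\to[\lambda_-,\lambda_+]$ such that both $1-\lambda_l$ and $\lambda_lf_l$ have zero mean.
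\end{lemma}
\begin{proof}
Let $\lambda(x)$ equal $\lambda_+$ where $\sin x>\rho$ and $\lambda_-$ elsewhere. Its mean is one. Since $\lambda_+A_+=\lambda_-A_-$, the mean of $\lambda(x)\sin x$ is $\rho$. Take
\[
\lambda_l(x)=1+\frac{|\xi_l|}{\rho a_l}\big(\lambda(\pm x)-1\big),
\]
with the sign of $\xi_l$. This is a convex combination of $1$ and $\lambda(\pm x)$. Its mean is one, and the mean of $\lambda_l(x)\sin x$ is $\xi_l/a_l$.
\end{proof}

Let $M_d=B^TD^{-1}B$ and $M_w=B^TW^{-1}B$. On a radial network both are positive definite. We say that $D$ has \emph{coupling at most} $r\in[0,1)$ if, for some positive diagonal matrix $S$, the spectrum of $SM_dS$ lies in $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. Every $D$ has this property with a scalar $S$ and
\begin{equation}\label{eq:kappa}
\sqrt r=(\sqrt\kappa-1)/(\sqrt\kappa+1),
\end{equation}
where $\kappa$ is the condition number of $M_d$. Grading the coefficients achieves any $r>0$.

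\begin{lemma}\label{lem:angle}
Let the network be radial.
\begin{enumerate}[(a)]
\item Choose a root bus and let $\mathcal C_i$ be the set of children of bus $i$. Then $D$ has coupling at most $r$ if
\begin{equation}\label{eq:grade}
\sum_{j\in\mathcal C_i}d_j\le r\,d_i\qquad\text{for all }i\in\I.
\end{equation}
\item If $D$ has coupling at most $r<R$, then $h^T\Lambda M_dh\ge c_1\|h\|^2$ for all $h\in\R^m$ and all diagonal $\Lambda$ with entries in $[\lambda_-,\lambda_+]$, where
\begin{gather*}
c_1=\lambda_-(1-\sqrt r)^2\|S\|^{-2}\sin\alpha>0,\\
\alpha=2\arctan\sqrt R-2\arctan\sqrt r.
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Label each line by its child bus and orient it towards the root. Take $S=\diag\{\sqrt{d_l}\}$. For $x\in\R^m$, with $x_i=0$ at the root,
\[
(D^{-1/2}BSx)_i=x_i-\sum_{j\in\mathcal C_i}\sqrt{d_j/d_i}\;x_j .
\]
The sets $\mathcal C_i$ are disjoint. By \eqref{eq:grade} and the Cauchy--Schwarz inequality, the vector of the sums has norm at most $\sqrt r\|x\|$. Hence the singular values of $D^{-1/2}BS$ lie in $[1-\sqrt r,1+\sqrt r]$.

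(b) Let $A$ be symmetric with spectrum in $[\alpha_0-\alpha_1,\alpha_0+\alpha_1]$, where $0\le\alpha_1<\alpha_0$. Then $\|Ax-\alpha_0x\|\le\alpha_1\|x\|$, so the angle between $x$ and $Ax$ is at most $\arcsin(\alpha_1/\alpha_0)$. This is Kantorovich's bound. It equals $2\arctan\sqrt r$ for $A=SM_dS$ and $\pi/2-2\arctan\sqrt R$ for $A=\Lambda$. The angle between $\Lambda x$ and $SM_dSx$ is thus at most $\pi/2-\alpha$. For $x=S^{-1}h$ their inner product is $h^T\Lambda M_dh$, and the claim follows.
\end{proof}

\subsection{Global Ultimate Boundedness}
The design has three steps.
\begin{enumerate}[(D1)]
\item Choose $D$ with coupling at most $r<R(\rho)$, for instance by \eqref{eq:grade}.
\item Choose sharing weights $w_i>d_i$ with $\lambda_+^2\|M_w\|\le c_1$, and set $\epsilon_i=1/(w_i-d_i)$.
\item Choose a rate $\beta>0$ and set $k_i=(1+d_i\epsilon_i)/(\beta d_i)$.
\end{enumerate}
Every sufficiently large multiple of a given positive vector satisfies (D2). The sharing ratios are therefore arbitrary, and by \eqref{eq:sync} the frequency offset can be made as small as desired.

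\begin{theorem}\label{thm:radial}
Let the network be radial, $\rho\in(0,1)$ and $0<b\le\arccos\rho$, and let $D$ and $W$ satisfy (D1)--(D2). There is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$ in (D3), there is $\eta>0$ with the following property. For every load with $\Gamma\le\rho$, every initial state and all disturbances bounded by $\eta$, there is a zero $\delta^\circ\in\R^m$ of $f$ such that
\[
\|\delta(t)-\delta^\circ\|\le b\qquad\text{for all sufficiently large }t.
\]
In particular, the microgrid is robustly bounded and globally synchronising for every load with $\Gamma\le\rho$.
\end{theorem}

\begin{proof}
\emph{Step 1: line coordinates.} Let $u=\bar P-P_e=-Bf(\delta)$ and $\bar u_i=(1+d_i\epsilon_i)p_i$. By (D3), the model becomes
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\theta&=D^{-1}(u-\bar u+\mu)+W^{-1}\bar u,\\
\dot{\bar u}&=\beta(u-\bar u+\mu+D\nu).
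\end{aligned}
\end{equation}
Along a given trajectory, define $y$ by $\dot y=\beta(f(\delta)-y)$ and $y(0)=0$, and put $h=f(\delta)-y$. The vector $g=\bar u+By$ obeys $\dot g=\beta(-g+\mu+D\nu)$, and
\begin{equation}\label{eq:line}
\dot\delta=-M_dh-M_wy+\zeta,\qquad\dot y=\beta h,
\end{equation}
where $\zeta=B^T\big(D^{-1}\mu+(W^{-1}-D^{-1})g\big)$. Consequently $\limsup_{t\to\infty}\|\zeta\|\le C\eta$, with $C$ depending only on $B$, $D$ and $W$. Define
\begin{gather*}
\bar\gamma=2\pi\sqrt m,\qquad c_2=\frac1{4\|M_w^{-1}\|},\qquad N_0=\frac{2\bar\gamma\beta}{c_2},\\
N=(\|h\|^2+\|y\|^2)^{1/2}.
\end{gather*}
Given $\beta$, we choose $\eta$ so small that every trajectory satisfies
\begin{equation}\label{eq:zeta}
\|\zeta\|\le\min\Big\{\frac{\bar\gamma\beta}{2\lambda_+},\frac{\|M_d\|N_0}2\Big\}
\end{equation}
after some time. Only such times are considered below.

\emph{Step 2: a periodic Lyapunov function.} With the weights of Lemma~\ref{lem:weight}, let
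\begin{gather*}
V_0(\delta)=\sum_l\int_0^{\delta_l}\!\lambda_lf_l\,dx,\qquad
\gamma_l(\delta_l)=\int_0^{\delta_l}\!(1-\lambda_l)\,dx,\\
V=V_0(\delta)+y^T\gamma(\delta)+\frac1{2\beta}\,y^TM_dy .
\end{gather*}
The functions $V_0$ and $\gamma$ are $2\pi$-periodic in each variable, and $\|\gamma\|\le\bar\gamma$. Hence $V$ is bounded below. With $\Lambda=\diag\{\lambda_l(\delta_l)\}$,
\[
\nabla_\delta V=y+\Lambda h,\qquad\nabla_yV=\gamma+M_dy/\beta .
\]
The chain rule holds for almost all $t$, because $\dot\delta_l=0$ almost everywhere on the set of times at which $\delta_l$ is a jump point of $\lambda_l$. Along \eqref{eq:line} the two terms $y^TM_dh$ cancel, leaving
\begin{align*}
\dot V={}&-h^T\Lambda M_dh-y^TM_wy-h^T\Lambda M_wy\\
&+\beta\gamma^Th+(y+\Lambda h)^T\zeta .
\end{align*}
By (D2) we have $|h^T\Lambda M_wy|\le\frac12y^TM_wy+\frac12c_1\|h\|^2$ and $4c_2\le c_1$. Also $\|y+\Lambda h\|\le2\lambda_+N$. Lemma~\ref{lem:angle}(b) and \eqref{eq:zeta} now give $\dot V\le-2c_2N^2+2\bar\gamma\beta N$. Using also $\|M_w\|\le\|M_d\|$ in \eqref{eq:line}, we obtain
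\begin{equation}\label{eq:decay}
N\ge N_0\ \Longrightarrow\ \dot V\le-c_2N^2,\quad\|\dot\delta\|\le2\|M_d\|N .
\end{equation}

\emph{Step 3: the set where $N\le N_0$.} Write $\xi_l/a_l=\cos\vartheta_l$ with $\vartheta_l\in[\vartheta,\pi-\vartheta]$. Let $x\in[-\pi,\pi]$ represent $\delta_l-\pi/2$ modulo $2\pi$. Then
\begin{align*}
|f_l(\delta_l)|&=2a_l\sin\frac{|x|+\vartheta_l}2\,\sin\frac{\big||x|-\vartheta_l\big|}2\\
&\ge\frac{2a_l}\pi\sin\frac\vartheta2\;\big||x|-\vartheta_l\big| .
\end{align*}
Let $Z\subset\R^m$ be the zero set of $f$. Its points are at least $2\vartheta$ apart. Since $\|f\|\le\sqrt2N$,
\begin{equation}\label{eq:dist}
N\ge\sigma\,\dist(\delta,Z),\qquad\sigma\doteq\frac{\sqrt2}\pi\sin\frac\vartheta2\,\min_la_l .
\end{equation}
Call a time \emph{quiet} if $N\le N_0$. At a quiet time, $\delta$ is within $N_0/\sigma$ of a point $z\in Z$, and
\[
|V-V_0(z)|\le\varpi\doteq\frac{\lambda_+\bar aN_0^2}{2\sigma^2}+\bar\gamma N_0+\frac{\|M_d\|N_0^2}{2\beta},
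\]
where $\bar a=\max_la_l$. Both $N_0$ and $\varpi$ are $O(\beta)$ and independent of the load. We choose $\beta_0$ so that, for $\beta\le\beta_0$,
\begin{equation}\label{eq:beta}
N_0<\frac{\sigma b}2,\qquad2\varpi<\Delta\doteq\frac{c_2\sigma b^2}{8\|M_d\|}.
\end{equation}
The point $z=z(t)$ is then unique at each quiet time.

\emph{Step 4: finitely many excursions.} Since $V$ is bounded below, \eqref{eq:decay} shows that there are arbitrarily large quiet times. Let $t_0$ be one of them and put $z=z(t_0)$. Suppose that $\|\delta-z\|$ later reaches $b$, for the first time at $t_2$. In the ball of radius $b\le\vartheta$ about $z$ we have $\dist(\delta,Z)=\|\delta-z\|$, so $t_2$ is not quiet. Let $t_1$ be the last quiet time before $t_2$, and $t_3$ the first one after it. Then $z(t_1)=z$, and \eqref{eq:decay} applies on $[t_1,t_3]$.

During $[t_1,t_2]$ the trajectory crosses the shell $b/2\le\|\delta-z\|\le b$. In the shell $N\ge\sigma b/2$ by \eqref{eq:dist}, and hence
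\[
\dot V\le-c_2\,\frac{\sigma b}2\,\frac{\|\dot\delta\|}{2\|M_d\|}.
\]
It follows that $V(t_3)\le V(t_1)-\Delta$. By \eqref{eq:beta}, $V_0(z(t_3))<V_0(z)$. We can now repeat the argument from $t_3$. By periodicity $V_0$ takes at most $2^m$ values on $Z$, so the repetition must stop. From then on $\delta$ stays within $b$ of one point of $Z$.

The last assertion of the theorem follows from Corollary~\ref{cor:sync}.
\end{proof}

\begin{remark}
The rate $\beta_0$ is explicit from \eqref{eq:beta}. The disturbances may depend on the state. Therefore the ultimate bound persists under line conductances, voltage variations and additional tie lines whose combined effect on the injections is at most $\eta$.\mer
\end{remark}

\subsection{Tuning without Time-Scale Separation}\label{sec:fast}
Section~\ref{sec:ex} shows that Theorem~\ref{thm:radial} can fail for large $\beta$. If the sharing ratios are graded as well, however, the speed of the secondary loops is irrelevant. Consider the gains
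\begin{equation}\label{eq:prop}
d_i=s_id,\qquad k_i=k/s_i,\qquad\epsilon_i=\epsilon/s_i,
\end{equation}
for which $w$ is proportional to the positive vector $s$. Label and orient the lines as in the proof of Lemma~\ref{lem:angle}. Let $\mathcal T_i$ consist of bus $i$ and its descendants, let $\hat a_j$ be the total capacity of the lines at bus $j$, and put
\[
\bar s_i=\sum_{l\in\mathcal T_i}s_l,\qquad\phi_i=2\pi\sum_{l\in\mathcal T_i\setminus\{i\}}\frac{\bar s_l}{\bar s_i}.
\]
We require, for every non-root bus $i$ with parent $j$,
\begin{equation}\label{eq:cond}
\phi_i<\frac\pi2,\qquad\rho+\frac{2\hat a_j\bar s_i}{a_is_j}<\cos\phi_i .
\end{equation}
For any $\rho<1$ this holds with $s_i=r^{\,\mathrm{depth}(i)}$ and $r$ small. The required $r$ depends only on $\rho$, the largest degree and the largest ratio between capacities of adjacent lines.

\begin{theorem}\label{thm:fast}
Let the network be radial and let \eqref{eq:prop}--\eqref{eq:cond} hold, with arbitrary $d,k,\epsilon>0$. Let $\mu=\nu=0$, and let $P^*(t)$ be any bounded measurable load with $\Gamma(t)\le\rho$ for all $t$. Then, from every initial state, each line phase ultimately stays in an interval of length $4\pi$. If the load is constant, the microgrid is globally synchronising.
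\end{theorem}
\begin{proof}
Let $\hat p_i=p_i/s_i$ and $v_i=d\dot\theta_i+\hat p_i-\1^TP^*/\1^Ts$. The model reads
\[
s_iv_i=-(Bf)_i,\qquad k\dot{\hat p}_i=\dot\theta_i-\epsilon\hat p_i .
\]
Fix a non-root bus $i$ with parent $j$. Then
\[
|v_j|\le\frac{2\hat a_j}{s_j},\qquad\sum_{l\in\mathcal T_i}s_lv_l=\xi_i-a_i\sin\delta_i .
\]
The mean phase of the subtree relative to bus $j$ is
\[
z=\sum_{l\in\mathcal T_i}\frac{s_l}{\bar s_i}\theta_l-\theta_j=\delta_i+\sum_{l\in\mathcal T_i\setminus\{i\}}\frac{\bar s_l}{\bar s_i}\delta_l .
\]
Let $z'$ be the same linear combination of the variables $\theta_l-k\hat p_l$. Then
\begin{equation}\label{eq:scalar}
d\dot z=\frac{z'-z}k+F,\qquad\dot z'=\frac\epsilon k(z-z'),
\end{equation}
where $F=(\xi_i-a_i\sin\delta_i)/\bar s_i-v_j$.

We argue by induction from the leaves. Suppose the claim holds for the lines $l\in\mathcal T_i\setminus\{i\}$. After subtracting one constant from both $z$ and $z'$, we have $|z-\delta_i|\le\phi_i$ from some time on. By \eqref{eq:cond}, $F<0$ when $z$ is near $\pi/2+2\pi\Z$, and $F>0$ when $z$ is near $-\pi/2+2\pi\Z$. By \eqref{eq:scalar}, $\max\{z,z'\}$ is nonincreasing while it is near the first set of levels, and $\min\{z,z'\}$ is nondecreasing while it is near the second. Thus, for every $\ell\in\Z$, the sets
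\begin{align*}
\mathcal U_\ell&=\{\max\{z,z'\}\le2\pi\ell+\pi/2\},\\
\mathcal L_\ell&=\{\min\{z,z'\}\ge2\pi\ell-\pi/2\}
\end{align*}
are forward invariant from that time on. In particular $z$ and $z'$ are bounded.

For each $\ell$ the trajectory enters $\mathcal U_\ell\cup\mathcal L_\ell$. Otherwise $|z-z'|>\pi$ at all later times, so $z-z'$ keeps its sign and $z'$ is unbounded. Take the least $\ell$ for which the trajectory enters $\mathcal U_\ell$. It then also enters $\mathcal L_{\ell-1}$. Hence $z$ ultimately lies in an interval of length $3\pi$, and $\delta_i$ in one of length $3\pi+2\phi_i<4\pi$. This completes the induction. For constant loads, apply Corollary~\ref{cor:sync}.
\end{proof}

\subsection{An Obstruction in Meshed Networks}
We next derive a necessary condition that does not involve the gains. A \emph{heteroclinic cycle} is a closed chain of nonconstant trajectories, each tending in forward time to the equilibrium from which the next one emerges. A single homoclinic trajectory counts as a cycle. We use two standard facts about smooth flows.
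\begin{enumerate}[(F1)]
\item If the $\alpha$- or $\omega$-limit set of a bounded trajectory contains a hyperbolic equilibrium $e$ and is not $\{e\}$, then it contains points other than $e$ of both the stable and the unstable manifold of $e$. This is the Butler--McGehee lemma \cite{SmW95}.
\item Let a vector field point strictly into a compact manifold with boundary $X_0$. Suppose that the trajectories contained in $X_0$ for all real times are finitely many hyperbolic equilibria and connections between them, with no heteroclinic cycle. Then the number of equilibria is at least the sum of the Betti numbers of $X_0$. This follows from the Morse inequalities for a Morse decomposition \cite{CoZ84}.
\end{enumerate}

\begin{lemma}\label{lem:count}
Suppose all solutions of \eqref{eq:pf} are nondegenerate. If the microgrid is robustly bounded, then \eqref{eq:pf} has at least $2^{n-1}$ solutions.
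\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, the undisturbed system has finitely many equilibria in $X$, all hyperbolic, and every trajectory converges to one of them.

Suppose there is a heteroclinic cycle, and lift it to the variables $(\delta,p)$. Since $U$ decreases strictly along it, the lift is not closed. So $\delta$ advances by a nonzero vector in each round. Truncate every connection where it is within $\varrho$ of its two equilibria, and bridge the gaps by straight segments traversed in unit time. On the bridges both the velocity and the vector field are $O(\varrho)$. Solving \eqref{eq:1}--\eqref{eq:2} for $\mu$ and $\nu$ shows that this path, repeated indefinitely, is a trajectory with disturbances of size $O(\varrho)$. Its line phases are unbounded, which contradicts robust boundedness for small $\varrho$. Hence there is no cycle.

Now take a trajectory contained for all real times in the set $X_0$ of Lemma~\ref{lem:basic}(c). Its $\alpha$-limit set $\Omega$ is nonempty, compact and invariant, so it contains an equilibrium. If $\Omega$ were not a single point, (F1) would give, for each equilibrium in $\Omega$, a connection from it to an equilibrium in $\Omega$. By finiteness these connections would contain a cycle. So the trajectory converges in backward time too, and (F2) applies. The set $X_0$ is homotopy equivalent to $\T^{n-1}$, whose Betti numbers sum to $2^{n-1}$.
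\end{proof}

A radial network meets this bound at every strictly feasible load. No other network does.

\begin{lemma}\label{lem:few}
For every meshed network, with any capacities, there is a nonempty relatively open set of balanced, strictly feasible loads for which \eqref{eq:pf} has at most $2^{n-2}$ solutions, all nondegenerate.
\end{lemma}
\begin{proof}
\emph{Step 1: an extreme load.} Given a colouring $\chi\in\{0,1\}^n$, call a line \emph{cut} if its ends have different colours. Orient the cut lines so that $B_l^T\chi=1$. Let $L_c$ and $L_u$ be the sums of $a_lB_lB_l^T$ over the cut and the uncut lines. Their sum is invertible on $\1^\perp$. Put $\theta^+=\frac\pi2\chi$ and $P^0=P_e(\theta^+)$. For all $\theta$,
\begin{equation}\label{eq:cut}
\chi^T\big(P^0-P_e(\theta)\big)=\sum_{l\ \mathrm{cut}}a_l(1-\sin\delta_l).
\end{equation}
So every solution of $P_e(\theta)=P^0$ has $\delta_l=\pi/2$ modulo $2\pi$ on all cut lines.

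If the graph is not bipartite, let $\chi$ be a proper colouring of a spanning tree. The cut lines connect all buses, so $\theta^+$ is the only solution. Some line is uncut, so $\rank L_u\ge1$.

If the graph is bipartite, take a spanning tree and a line outside it, and delete one tree line from the cycle they form. This splits the buses into two connected sets $\I_1$ and $\I_2$ joined by at least two lines. Obtain $\chi$ from a proper colouring of the graph by swapping the colours on $\I_1$. The uncut lines are exactly those between $\I_1$ and $\I_2$, so $\rank L_u\ge2$. Every solution has the form $\theta^++\psi\1_{\I_1}$, where $\1_{\I_1}$ is the indicator vector of $\I_1$. Summing the equations over $\I_1$ gives $\sin\psi=0$. The solutions are thus $\theta^+$ and $\theta^-=\theta^++\pi\1_{\I_1}$.

Let $J\in\{1,2\}$ be the number of solutions. Below, the lower signs are used only if $J=2$. Split $\1^\perp$ orthogonally into $\mathcal X=\ker L_u\cap\1^\perp$ and $\mathcal V=\mathrm{range}\,L_u$. In both cases
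\begin{equation}\label{eq:J}
J\,2^{\dim\mathcal X}\le2^{n-2}.
\end{equation}

\emph{Step 2: rescaling.} For $z\in\1^\perp$,
\begin{equation}\label{eq:exp}
\begin{aligned}
P^0-P_e(\theta^\pm+z)={}&\sum_{l\ \mathrm{cut}}a_l\big(1-\cos B_l^Tz\big)B_l\\
&\mp\sum_{l\ \mathrm{uncut}}a_l\sin(B_l^Tz)B_l .
\end{aligned}
\end{equation}
For $x\in\mathcal X$ and $v\in\mathcal V$ define
\[
G_t^\pm(x,v)=t^{-2}\big(P^0-P_e(\theta^\pm+tx+t^2v)\big)\in\1^\perp .
\]
Since $B_l^Tx=0$ on the uncut lines, these maps extend smoothly to $t=0$, with
\begin{gather*}
G_0^\pm(x,v)=Q(x)\mp L_uv,\\
Q(x)=\tfrac12\sum_{l\ \mathrm{cut}}a_l(B_l^Tx)^2B_l .
\end{gather*}
Let $x^0\in\mathcal X$ be the projection of $-\chi$ onto $\1^\perp$, so that $B_l^Tx^0=-1$ on the cut lines. The derivative of $G_0^+$ at $(x^0,0)$ is $(x,v)\mapsto-L_cx-L_uv$. If this vanishes, multiplication by $x^T$ gives $L_cx=0$, hence $x=0$ and $v=0$. The derivative is therefore invertible. So all vectors $g$ in some nonempty open subset of $\1^\perp$ have a preimage under $G_0^+$ with $B_l^Tx<0$ on every cut line. By Sard's theorem we can choose such a $g$ that is a regular value of both $G_0^+$ and $G_0^-$.

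Let $\Pi$ be the orthogonal projection onto $\mathcal X$. In a solution of $G_0^\pm(x,v)=g$, the vector $v$ is determined by $x$, and $x$ is a nonsingular solution of the square quadratic system $\Pi Q(x)=\Pi g$. By B\'ezout's theorem there are at most $2^{\dim\mathcal X}$ such solutions for each sign.

\emph{Step 3: no other solutions.} Take $\bar P=P^0-t^2g$ with $t>0$ small. By compactness, every solution of \eqref{eq:pf} has the form $\theta^\pm+z$, where $z\in\1^\perp$ tends to zero uniformly as $t\to0$. By \eqref{eq:cut}, $B_l^Tz=O(t)$ on the cut lines. Then \eqref{eq:exp} gives $L_uz=O(t^2+\|z\|^3)$. Invertibility of $L_c+L_u$ yields $z=O(t)$, and so $L_uz=O(t^2)$. Thus $z=tx+t^2v$, where $(x,v)$ lies in a fixed bounded set and solves $G_t^\pm(x,v)=g$.

On bounded sets $G_t^\pm\to G_0^\pm$ in $C^1$, and $g$ is a regular value. For small $t$ the solutions of \eqref{eq:pf} are therefore exactly the continuations of those in Step~2, and they are nondegenerate. By \eqref{eq:J} there are at most $2^{n-2}$ of them. One of them has $\delta_l=\pi/2+tB_l^Tx+O(t^2)\in(0,\pi/2)$ on the cut lines and $\delta_l=O(t^2)$ on the others, so it is an operating point. By compactness of $\T^{n-1}$ and the implicit function theorem, these properties persist for all nearby balanced loads.
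\end{proof}

Combining the design with the obstruction gives our main result.

\begin{theorem}\label{thm:main}
For the model \eqref{eq:1}--\eqref{eq:2} on a connected network with any line capacities, the following are equivalent.
\begin{enumerate}[(i)]
\item The network is radial.
\item Given any sharing ratios, any compact set of loads that are strictly feasible for these ratios, and any $\bar\omega>0$, there is one choice of gains with these ratios such that, for every load in the set, $|\omega_{sync}|\le\bar\omega$ and the microgrid is robustly bounded and globally synchronising.
\item For each balanced, strictly feasible load there are gains for which the microgrid is robustly bounded.
\end{enumerate}
On a meshed network, (iii) fails on a nonempty relatively open set of balanced loads.
\end{theorem}
\begin{proof}
Assume (i). On the compact set of loads, $\Gamma\le\rho$ for some $\rho\in(0,1)$. Choose $D$ by \eqref{eq:grade} with $0<r<R(\rho)$. Choose $w$ with the given ratios, large enough for (D2) and for $|\omega_{sync}|\le\bar\omega$. Theorem~\ref{thm:radial} then gives (ii). Taking a single load shows that (ii) implies (iii). On a meshed network, the loads of Lemma~\ref{lem:few} satisfy $\bar P=P^*$ for all gains, so Lemma~\ref{lem:count} excludes robust boundedness for all gains.
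\end{proof}

\begin{remark}
The obstruction is not caused by the lack of communication. Consider any smooth closed loop whose vector field points strictly into the product of $\T^{n-1}$ and a closed ball, and whose equilibria are hyperbolic, with at most one for each solution of \eqref{eq:pf}. The last paragraph of the proof of Lemma~\ref{lem:count} applies to it. At the loads of Lemma~\ref{lem:few}, it must have a trajectory that does not converge or a heteroclinic cycle.\mer
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Size of the Grading}
Rounded values of the ratio \eqref{eq:R} are
\[
\begin{array}{c|ccccc}
\rho&0.1&0.3&0.5&0.7&0.9\\\hline
R(\rho)&0.730&0.379&0.179&0.067&0.010
\end{array}
\]
For instance, $r=1/3$ in \eqref{eq:grade} covers all loadings up to $0.3$ on every tree.

Small networks may need no grading. The example in \cite{HSB14} has three buses, two lines and identical gains. There $B^TB$ has eigenvalues $1$ and $3$, so \eqref{eq:kappa} gives $r\approx0.0718$, while $R(0.68)\approx0.0751$. With identical gains, $\epsilon$ small and then $k$ large, this microgrid is globally synchronising for all loads with $\Gamma\le0.68$.

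\subsection{Fast Secondary Loops}
The smallness of $\beta$ in Theorem~\ref{thm:radial} cannot be dropped, however light the load. Join bus~1 to buses 2 and~3 by lines of unit capacity. Take the sharing ratios $(\tau,1,2)$ and the balanced load $P^*=(12,-5,-7)^T\rho/7$, whose loading is $\rho\in(0,1)$.

Consider first pure droop control with these ratios, $\diag\{\tau,1,2\}\dot\theta=P^*-P_e(\theta)$. Let $c=6\rho/7$, $x=\theta_1-(\theta_2+\theta_3)/2$ and $y=(\theta_3-\theta_2)/2$. Then
\begin{align*}
\tau\dot x&=2(c-\sin x\cos y)+O(\tau),\\
8\dot y&=c-2\sin x\cos y-6\cos x\sin y .
\end{align*}
For $y$ in a compact interval on which $|\cos y|<c$, and for small $\tau$, we can use $x$ as the independent variable. The mean of $dy/dx$ over one period is
\[
\frac\tau{16}\Big(2-\frac c{\sqrt{c^2-\cos^2y}}\Big)+O(\tau^2).
\]
The leading term has a simple zero with negative slope at the point $y\in(\pi/2,\pi)$ where $\cos y=-\sqrt3\,c/2$. By the averaging theorem \cite[Theorem~4.1.1]{GuH83}, for small $\tau$ there is an exponentially stable periodic orbit along which both lines slip.

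Fix such a $\tau$ and any $D$, $W$ satisfying (D1)--(D2) with these sharing ratios. As $\beta\to\infty$, the undisturbed system \eqref{eq:filter} is singularly perturbed with an exponentially stable boundary layer. Its reduced system $W\dot\theta=u$ is the one above, up to the time scale. The stable orbit therefore persists for all large $\beta$ \cite{Fen79}. With the same $d_i$ and $\epsilon_i$, every trajectory synchronises when the secondary loops are slow, whereas an open set of trajectories slips forever when they are fast.

\subsection{Stable Slipping in a Meshed Network}
For a general meshed network, Theorem~\ref{thm:main} does not say that the failure attracts an open set of initial states. On some networks it does, at arbitrarily light loads. We adapt a construction used for identical oscillators by Sclosa \cite{Scl23}.

Take two rings of five buses with unit capacities, and join every bus of one ring to every bus of the other by a line of capacity $0.1$. Let $P_i^*=\tau$ on the first ring and $P_i^*=-\tau$ on the second. This load is strictly feasible for small $\tau>0$. Take any gains with equal sharing weights $w_i=w_0$. Let the phases on the two rings be $2\pi j/5\pm\tau t/w_0$, $j=1,\dots,5$, with $p_i=\dot\theta_i/\epsilon_i$. All electrical injections vanish, so this is a trajectory, and the rings slip past each other.

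For a phase variation, let $x$ and $y$ be its restrictions to the rings with their means removed. Along the trajectory, the ring lines contribute at least
\[
\cos\tfrac{2\pi}5\big(2-2\cos\tfrac{2\pi}5\big)(\|x\|^2+\|y\|^2)\ge0.42(\|x\|^2+\|y\|^2)
\]
to the quadratic form of $L(\theta(t))$. The other lines contribute $-0.2\,\mathrm{Re}(\hat x\overline{\hat y})$, where $\hat x=\sum_jx_je^{\mathrm i\theta_j}$ and $\hat y$ is defined likewise. Since $|\hat x|^2\le\frac52\|x\|^2$, this is at least $-0.25(\|x\|^2+\|y\|^2)$.

Hence $\nabla^2U$ is positive semidefinite along the orbit. Its kernel is constant and is spanned by the rotations of the two rings. In the gradient metric $\diag\{D,E^{-1}\}$, the variational equation leaves the orthogonal complement of this kernel invariant and contracts it exponentially. In $X$ the kernel reduces to the tangent of the orbit, so the orbit is exponentially stable for all such gains.

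\section{Conclusions}
For lossless microgrids with constant voltages, first-order droop control and leaky secondary loops, we have determined when tuning can give robust boundedness from every initial state up to the static power flow limit. It can on every radial network, with any power sharing and an arbitrarily small frequency offset. It cannot on any meshed network. Time-scale separation plays no part in local stability. For global boundedness it is unnecessary when the sharing is suitably graded, but it can decide the outcome when the sharing is prescribed.

The design has costs. The rule \eqref{eq:grade} makes the droop coefficients vary geometrically with depth, so buses near the root take most of a sudden imbalance until the secondary loops redistribute it. We have not shown that the ratio $R(\rho)$ is the best possible, and the rate $\beta_0$ is likely to be conservative. Open questions include the exact set of loads that can be served globally on a given meshed network, and the effect of substantial losses and inertia.

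\end{document}
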